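# The Last Iterate of Batch Greenkhorn: a Sharp $t^{-2/3}$ Rate for Regularized Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostic, Salzo and Pontil proved that batch Greenkhorn brings the $\ell_1$ marginal error below $\varepsilon$ within $O(1/\varepsilon)$ iterations. We show that the error can then rise again, and we determine by how much. For any number of marginals and any batch sizes, the $t$-th iterate has marginal error $O(t^{-2/3})$ in $\ell_1$ and $O(t^{-4/3})$ in Kullback–Leibler divergence. The constants are polynomial in the number of batches and in the cost-to-regularization ratio. We construct instances that attain both rates up to logarithmic factors, for Greenkhorn with three marginals and for greedy MultiSinkhorn. The exponent $4/3$ is already sharp for two-marginal Greenkhorn, whereas Sinkhorn's algorithm has exponent $2$.

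## 1 Introduction

Multimarginal optimal transport asks for the cheapest coupling of $m$ probability distributions. Its entropic regularization (RMOT) is usually solved by rescaling slices of a Gibbs tensor until the marginals are nearly correct [2]. The batch Greenkhorn algorithm of Kostic, Salzo and Pontil [8] rescales, at each iteration, the batch of slices whose constraints are most violated. It includes Sinkhorn's algorithm, Greenkhorn [1] and greedy MultiSinkhorn [10].

Two kinds of guarantee are proved in [8]. The linear rates hold at every iteration, but they degrade exponentially as the regularization decreases. The $O(1/\varepsilon)$ complexity bounds avoid this loss, but they concern the first time the marginal error is at most $\varepsilon$. As [8, Remark C.4] notes, they amount to an $O(1/t)$ rate for the smallest error seen so far. They do not cover the iterate returned after a fixed number of steps. We determine how far they extend to that iterate.

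**Related work.** Bounds of order $1/\varepsilon$ on the first passage time were obtained for Sinkhorn in [6], for Greenkhorn in [11, 12], and for greedy MultiSinkhorn in [10].

For two-marginal Sinkhorn the last iterate is well understood, because the marginal errors are monotone. Léger [9] proved an $O(1/t)$ rate for the marginal Kullback–Leibler (KL) error, and Ghosal and Nutz [7] improved it to $O(t^{-2})$. Wang [13] recently obtained the sharp $O(1/t)$ rate in $\ell_1$ for costs that may be infinite, and lists the multimarginal analogue as open.

For the greedy methods, the analysis in [8] bounds the dual gap by $O(1/t)$. At the last iterate this gives $O(t^{-1})$ in KL and $O(t^{-1/2})$ in $\ell_1$. Apart from the two-marginal facts in Remark 4.4, we know of no better bound with polynomial constants, and of no example that excludes Sinkhorn's exponents.

**Contribution.** Sec. 2 recalls the algorithm. Sec. 3 constructs a system on which the greedy rule makes the marginal error grow after a long delay. Sec. 4 gives a last-iterate upper bound for all instances and batch sizes, and matching lower bounds. In the table, "sharp" marks the new results. It means that the rate holds and that no larger exponent is possible with a constant polynomial in the number of batches and the cost-to-regularization ratio.

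| Algorithm | marginal KL error | marginal $\ell_1$ error |
|---|---|---|
| Sinkhorn, $m=2$ | $O(t^{-2})$, known | $O(t^{-1})$, known |
| Greenkhorn, $m=2$ | $t^{-4/3}$, sharp | $O(t^{-1})$, known |
| Greenkhorn, $m=3$ | $t^{-4/3}$, sharp | $t^{-2/3}$, sharp |
| greedy MultiSinkhorn, $m$ unrestricted | $t^{-4/3}$, sharp | $t^{-2/3}$, sharp |

**Notation.** For $a,r>0$ let $\mathsf{KL}(a,r)=a\log(a/r)-a+r$. For vectors and tensors we sum over the entries. The $k$-th marginal of a tensor $\pi$ is $\mathsf R_k(\pi)$. The symbols $\odot,\oplus,\otimes$ denote the entrywise product, outer sum and outer product. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $N\to\infty$, uniformly in everything else.

## 2 Batch Greenkhorn as greedy dual descent

Fix $m\ge2$ positive probability vectors $\mathsf a_k\in\mathbb R^{n_k}$, a cost tensor $\mathsf C\ge0$ and $\eta>0$. For potentials $v=(\mathsf v_1,\dots,\mathsf v_m)$ set
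$$
\pi(v)=\exp\Big(-\mathsf C/\eta+\bigoplus_k\mathsf v_k\Big)\odot\bigotimes_k\mathsf a_k,\qquad F(v)=\|\pi(v)\|_1-\sum_k\langle\mathsf a_k,\mathsf v_k\rangle .
$$
The RMOT solution $\pi^\star$ minimizes $\mathsf{KL}(\cdot,\pi(0))$ among tensors with marginals $\mathsf a_k$. It has the form $\pi(v^\star)$ [8, Lemma C.1], and $v^\star$ minimizes the convex function $F$.

A *component* $i$ is one coordinate of one marginal. We write $a_i$, $v_i$ and $r_i$ for its target, its potential and its mass under $\pi(v)$. Given sizes $1\le\tau_k\le n_k$, a *batch* is a set of at most $\tau_k$ components of the $k$-th marginal, for some $k$. Batch Greenkhorn starts from $v^0=0$ and iterates
$$
L_t\in\operatorname*{arg\,max}_{L\text{ batch}}\sum_{i\in L}\mathsf{KL}(a_i,r_i^t),\qquad v_i^{t+1}=v_i^t+\mathbf 1_{\{i\in L_t\}}\log\frac{a_i}{r_i^t}. \tag{2.1}
$$
Greenkhorn is the case $\tau_k=1$, and greedy MultiSinkhorn is the case $\tau_k=n_k$.

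We call $\mathsf{KL}(a_i,r_i^t)$ the *score* of $i$, and denote the maximum in (2.1) by $\gamma_t$. Put $\pi^t=\pi(v^t)$ and
$$
d_t=\max_k\|\mathsf a_k-\mathsf R_k(\pi^t)\|_1,\qquad D_t=\max_k\mathsf{KL}(\mathsf a_k,\mathsf R_k(\pi^t)),\qquad\delta_t=\mathsf{KL}(\pi^\star,\pi^t).
$$
The stopping criterion of [8] is $d_t\le\varepsilon$. Our two size parameters are
$$
b_\tau=\sum_k\lceil n_k/\tau_k\rceil\ \ge m,\qquad\rho=\max\{1,\|\mathsf C\|_\infty/\eta\}.
$$

Direct computation gives
$$
\delta_t=F(v^t)-F(v^\star),\qquad\delta_t-\delta_{t+1}=\gamma_t. \tag{2.2}
$$
Moreover,
$$
\gamma_t\le D_t\le\sum_i\mathsf{KL}(a_i,r_i^t)\le b_\tau\gamma_t,\qquad D_t\le\delta_t\le\rho. \tag{2.3}
$$
The first chain holds because $b_\tau$ batches cover all components. The second follows from the log-sum inequality and $\delta_0\le\mathsf{KL}(\otimes_k\mathsf a_k,\pi^0)\le\rho$.

## 3 A cascade for the greedy rule

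Our lower bounds come from one system of *sites* and *cells*, where a cell is a weighted set of sites. Sites will become components, and cells will become tensor entries.

The idea is as follows. Consider a star whose leaves carry equal errors. Once the greedy rule starts working on it, the errors become staggered between zero and twice their mean. The star can therefore pass almost half of its total error to other stars and still have the largest score. This lets each star prepare a lighter successor with a slightly larger score. A final chain transfers the resulting score to a heavy site, where it becomes visible in $\ell_1$. The updates within a star resemble topplings in Zhang's sandpile model [14].

**Parameters.** For a large integer $N$ let
$$
J=N^2,\quad K=N^6,\quad\zeta=N^{-20},\quad q=e^{1/N},\quad\beta=e^{-1/N^2},\quad\alpha=e^{-2/N-4/N^2}.
$$
For $0\le j\le J$ let
$$
\ell_j=\zeta^2\alpha^j,\qquad h_j=\zeta^2\ell_Jq^{\,j-J},\qquad X_j=5N(J-j).
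$$
Then
$$
h_J=\zeta^2\ell_J=\zeta^4e^{-2N-4},\qquad\zeta^2e^{-3N-4}=h_0/\ell_0\le h_j/\ell_j\le\zeta^2. \tag{3.1}
$$
Finally let $H=\lfloor\log_2(\ell_0/\ell_J)\rfloor\le3N$.

**Sites.** Each level $j<J$ is a *star*, with one *hub* $z_j$ and $K$ *leaves*. Level $J$ is the *amplifier*, with sites $y_0,\dots,y_H$ and $w_n,w_n'$ for $1\le n\le H$. We regard $y_0$ as the only leaf of level $J$.

**Cells.** The cells $c$ and their initial weights $p_c^0$ are as follows.

- Each leaf $y$ of level $j<J$ has a *spoke* $\{y,z_j\}$ of weight $\ell_j^2$ and a *drain* $\{y\}$ of weight $\ell_j^2e^{-X_j}$.
- Each hub $z_j$ and each leaf $y$ of level $k>j$ form a *link* $\{y,z_j\}$ of weight $\ell_k(h_{j+1}\beta^{k-j-1}-h_j\beta^{k-j})$.
- For $1\le n\le H$ there are three *amplifier cells*. The cells $T_n=\{y_{n-1},w_n,w_n'\}$ and $P_n=\{y_n,w_n\}$ have weight $4^{n-1}\ell_J^2$, and $P_n'=\{y_n,w_n'\}$ has half that weight.

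The *scale* $s_i$ of a site is the square root of the total initial weight of the spokes and amplifier cells containing it. A leaf of level $j$ has scale $\ell_j$, and $z_j$ has scale $\sqrt K\ell_j$. All scales lie in $[\ell_J,\sqrt K\ell_0]$, and $s_{y_H}\ge\ell_0/4$.

**Dynamics.** Given a potential $v_i$ at each site, put
$$
v_c=\sum_{i\in c}v_i,\qquad p_c=p_c^0e^{v_c},\qquad r_i=\sum_{c\ni i}p_c .
$$
A superscript $0$ refers to $v=0$. A leaf $y$ of level $k$ has target $a_y=r_y^0+\ell_kh_0\beta^k$, and every other site has target $a_i=r_i^0$. The *load* of a site is $g_i=r_i-a_i$ for hubs and $g_i=a_i-r_i$ otherwise. Set
$$
\theta=\max_i|g_i|/s_i .
$$

A site is *eligible* if $|g_i|\ge(1-\zeta)\theta s_i$. An *admissible step* selects an eligible site $i$ and changes $v_i$ so that afterwards $|g_i|\le\zeta\theta s_i$, with $\theta$ evaluated before the step. A state, taken together with its history, is *reachable* if it arises from $v=0$ by admissible steps, none of which selects $y_H$.

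**Proposition 3.1.** *For all large $N$, every reachable state has the following properties.*

*(i) We have $\theta\ge h_0/N^2$ and $\|v\|_\infty\le N^4$. For every site, $a_i$ and $r_i$ equal $(1+o(\zeta))s_i^2$, and $\theta=o(\zeta s_i)$. Moreover,*
$$
\sum_c|p_c-p_c^0|+\sum_i|g_i^0|=o(\zeta\theta).
$$

*(ii) Until $y_0$ has been selected, no other site of level $J$ is eligible. If a site of level $J$ is eligible, then at least $e^{3N}$ steps have been made and $\theta\ge h_J/N^2$.*

Initially $\theta=h_0$. So $\theta$ grows by a factor of almost $e^N$, after a delay of at least $e^{3N}$ steps. The proof is in Appendix B.

## 4 Last-iterate convergence theory

The next two theorems are proved in Appendices A and C.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, for every instance, all batch sizes and every $t\ge1$,*
$$
D_t\le c_0\,b_\tau^4\rho^3\,t^{-4/3},\qquad d_t\le c_0\,b_\tau^2\rho^2\,t^{-2/3}.
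$$

No bound on the potentials is assumed. For full batches $b_\tau=m$, so the estimate does not depend on the support sizes.

**Theorem 4.2.** *Consider the following three settings:*

*(i) $m=2$ and $\tau=(1,1)$;*

*(ii) $m=3$ and $\tau=(1,1,1)$;*

*(iii) $n_k=\tau_k=2$ for every $k$, with $m$ unrestricted.*

*In each setting and for every large $N$, there is an instance with $b_\tau,\rho\le N^{14}$ on which, however ties are broken, some iteration $t\ge e^{3N}$ satisfies*
$$
D_t\ge N^{-165}e^{-4N}\ge\frac{t^{-4/3}}{(\log t)^{165}}.
$$
*In settings (ii) and (iii), the same iteration satisfies*
$$
d_t\ge N^{-123}e^{-2N}\ge\frac{t^{-2/3}}{(\log t)^{123}}.
$$

On these instances $b_\tau$ and $\rho$ are at most $(\log t)^{14}$. Neither exponent in Theorem 4.1 can therefore be increased, whatever polynomial in $b_\tau$ and $\rho$ is placed in front.

**Corollary 4.3.** *For $0<\varepsilon\le1$, let $T(\varepsilon)$ be the least $t$ such that $d_u\le\varepsilon$ for all $u\ge t$. Then $T(\varepsilon)=O(b_\tau^3\rho^3\varepsilon^{-3/2})$. In settings (ii) and (iii), for every small $\varepsilon$ there is an instance with $b_\tau,\rho\le\log^{14}(1/\varepsilon)$ and*
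$$
T(\varepsilon)\ge\varepsilon^{-3/2}/\log^{O(1)}(1/\varepsilon).
$$

*Proof.* The upper bound follows from Theorem 4.1. For the lower bound, apply Theorem 4.2 with the largest $N$ such that $N^{-123}e^{-2N}>\varepsilon$. ∎

By comparison, greedy MultiSinkhorn first meets the criterion $d_t\le\varepsilon$ within $1+8(4m-3)\rho/\varepsilon$ iterations [8, Theorem 4.5].

**Remark 4.4.** When $m=2$, a step lowers the $\ell_1$ error of one marginal by $\|\pi^{t+1}-\pi^t\|_1$ and raises that of the other by at most the same amount. The sum of the two errors is nonincreasing, so the first passage bounds give $d_t=O(1/t)$. Three marginals are thus needed for the exponent $2/3$. In KL, the batch size matters already for $m=2$: full batches give $O(t^{-2})$ [7, Corollary 4.6], while batches of size one give only $t^{-4/3}$.

**Remark 4.5.** The lower bounds in (i) and (ii) extend to any common batch size $\tau$, if ties are broken in favour of the smallest indices. Replace each component by $\tau$ consecutive copies, each with a fraction $1/\tau$ of its target and the same costs. The algorithm then always selects all copies of one component, and $b_\tau,\rho,d_t,D_t$ are unchanged.

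## 5 Conclusions, limitations and future work

Batch Greenkhorn meets its stopping criterion after order $\varepsilon^{-1}$ iterations, but in the worst case it needs order $\varepsilon^{-3/2}$ iterations to meet it permanently. The guarantee of [8] therefore depends on monitoring the error or keeping the best iterate.

Our lower bounds determine exponents. Their logarithmic factors are large and not optimized, so they make no prediction at moderate accuracy. The hard instance depends on the accuracy, which is unavoidable because each fixed instance converges linearly [8]. We have not optimized the powers of $b_\tau$ and $\rho$ either. For full batches our construction uses polylogarithmically many marginals, and we leave open the exact exponent for full batches with a fixed $m\ge3$.

## Appendices

Appendix A proves Theorem 4.1. Appendix B proves Proposition 3.1. Appendix C realizes the cascade as an RMOT instance and proves Theorem 4.2.

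## A The upper bound

Write $b=b_\tau$, and define
$$
\psi(x)=x-1+e^{-x},\qquad\sigma(x)=\operatorname{sgn}(x)\sqrt{2\psi(x)}.
$$
At given potentials, let $x_i=\log(a_i/r_i)$, $\psi_i=\psi(x_i)$, $\sigma_i=\sigma(x_i)$ and $\bar v_k=\langle\mathsf a_k,\mathsf v_k\rangle$. The score of $i$ is $a_i\psi_i=a_i\sigma_i^2/2$.

**Lemma A.1.** *For all real $x$, we have $|x-\sigma(x)|\le\psi(x)$ and $|1-e^{-x}-\sigma(x)|\le\psi(x)$.*

*Proof.* The functions $(1-e^{-x})^2$, $2\psi(x)$ and $x^2$ vanish at $0$. Their derivatives satisfy $2(1-e^{-x})e^{-x}\le2(1-e^{-x})\le2x$. Integrating on either side of $0$ gives $1-e^{-x}\le\sigma(x)\le x$, and the outer terms differ by $\psi(x)$. ∎

By this lemma, Cauchy–Schwarz and (2.3),
$$
d_t\le\sqrt{2D_t}+D_t\le3\sqrt{\rho D_t}. \tag{A.1}
$$

The next lemma is a variant of the standard oscillation bound for entropic $c$-transforms [3, 5].

**Lemma A.2.** *If $F(v)\le1$ and $i$ belongs to the $k$-th marginal, then*
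$$
\Big|v_i+x_i+\sum_{h\ne k}\bar v_h\Big|\le\rho .
$$
*This applies to every iterate and to every minimizer of $F$.*

*Proof.* Let $\Lambda_h=\log\langle\mathsf a_h,e^{\mathsf v_h}\rangle$, so that $\Lambda_h\ge\bar v_h$ by Jensen's inequality. Since $0\le\mathsf C/\eta\le\rho$, we have $v_i+x_i+\sum_{h\ne k}\Lambda_h\in[0,\rho]$. Also,
$$
\sum_h\Lambda_h\le\rho+\log\|\pi(v)\|_1\le\rho+\|\pi(v)\|_1-1\le\rho+\sum_h\bar v_h .
$$
Hence $\sum_{h\ne k}(\Lambda_h-\bar v_h)\in[0,\rho]$, and we subtract. The last claim follows from $F(0)\le1$. ∎

**Lemma A.3.** *Let $A\ge1$ and $0<\kappa\le1$, and suppose that $|\Delta_i|\le A+|x_i^u|$ for all $i$. Put $\tilde\sigma_i=\sigma_i^u\mathbf 1_{\{|\sigma_i^u|\le\kappa\}}$. Then*
$$
F(v^u)-F(v^u+\Delta)\le\sum_ia_i\tilde\sigma_i\Delta_i+22Ab^2\gamma_u/\kappa .
$$

*Proof.* We drop the superscript $u$ and put $\Sigma=\sum_ia_i\psi_i\le b\gamma_u$. Call $i$ *bad* if $|\sigma_i|>1$, and *good* otherwise. Lemma A.1 gives the following bounds.

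- If $i$ is bad, then $\psi_i>1/2$ and $|\sigma_i|\le2\psi_i$. Hence $r_i\le5a_i\psi_i$ and $|\Delta_i|\le A+3\psi_i\le5A\psi_i$.
- If $i$ is good, then $|x_i|\le3/2$, so $|\Delta_i|\le3A$. Also $|a_i-r_i-a_i\tilde\sigma_i|\le3a_i\psi_i/\kappa$.

Let $\pi'$ be $\pi$ with all slices of bad components set to zero, and let $r_i'$ denote its marginal masses. Then $\|\pi-\pi'\|_1\le5\Sigma$. Using $\pi\ge\pi'$ and $e^x\ge1+x$, we get
$$
F(v)-F(v+\Delta)\le\|\pi-\pi'\|_1+\sum_{i\text{ bad}}a_i\Delta_i+\sum_{i\text{ good}}(a_i-r_i)\Delta_i+\sum_{i\text{ good}}(r_i-r_i')\Delta_i .
$$
The right side is at most $\sum_ia_i\tilde\sigma_i\Delta_i+5\Sigma+9A\Sigma/\kappa+15mA\Sigma$. Since $2\le m\le b$, the claim follows. ∎

The exponent comes from the following lemma. Its use of a monotone ratio is similar in spirit to the analysis of matching pursuit in [4].

**Lemma A.4.** *Let $\gamma_{t_0},\dots,\gamma_{t_1}$ be positive numbers, with $\gamma_{t_1}$ the largest. Put $E_u=\sum_{w=u}^{t_1}\gamma_w$ and $S_u=\sum_{w=u}^{t_1}\sqrt{\gamma_w}$. Suppose that $B\ge1$ and*
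$$
E_u\le2\sqrt{\gamma_u}\big(S_u+\sqrt{BE_u}\big)\qquad(t_0\le u\le t_1). \tag{A.2}
$$
*Then $\gamma_{t_1}^{3/2}\le8\sqrt{B\gamma_{t_0}}\,E_{t_0}$.*

*Proof.* Let $M_u=S_u+3\sqrt{BE_u}$. We show that $E_u^2/M_u$ is nonincreasing.

For $u<t_1$ put $z=\gamma_u/E_u\le1/2$ and $y=2z-z^2$. Then $z/2\le y/3$ and $1-\sqrt{1-z}\le y/2$. Inequality (A.2) says that $\sqrt{\gamma_u}\le2z(S_u+\sqrt{BE_u})$. Therefore
$$
\sqrt{\gamma_u}=\Big(1-\frac z2\Big)\sqrt{\gamma_u}+\frac z2\sqrt{\gamma_u}\le y\Big(S_u+\frac43\sqrt{BE_u}\Big),
$$
and
$$
M_u-M_{u+1}=\sqrt{\gamma_u}+3(1-\sqrt{1-z})\sqrt{BE_u}\le yM_u .
$$
So $M_{u+1}\ge(1-z)^2M_u$, while $E_{u+1}=(1-z)E_u$. This proves the monotonicity, and hence
$$
\frac{\gamma_{t_1}^{3/2}}{4\sqrt B}\le\frac{E_{t_1}^2}{M_{t_1}}\le\frac{E_{t_0}^2}{M_{t_0}}\le2\sqrt{\gamma_{t_0}}\,E_{t_0}.\qquad∎
$$

**Proof of Theorem 4.1.** We may assume $\gamma_t>0$, so that $\gamma_u>0$ for all $u\le t$. Put $Q=105\rho b$.

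*Step 1: a recent iterate has a small score.* Fix $u\le t$ and let $\Delta=v^\star-v^u$. By (2.2),
$$
\sum_k\langle\mathsf a_k,\Delta_k\rangle=\delta_u+1-\|\pi^u\|_1 .
$$
The log-sum inequality gives $\mathsf{KL}(1,\|\pi^u\|_1)\le\delta_u$, hence $\|\pi^u\|_1\le2+2\delta_u$. The displayed sum is therefore at most $2\rho$ in absolute value.

Add constants with sum zero to the blocks of $v^\star$ so that its $m$ terms are equal. Lemma A.2, applied to $v^\star$ and $v^u$, then gives $|\Delta_i-x_i^u|\le4\rho$. Lemma A.3 with $A=4\rho$ and $\kappa=1$ yields
$$
\delta_u\le3A\sum_ia_i|\sigma_i^u|+22Ab^2\gamma_u\le3\sqrt2Ab\sqrt{\gamma_u}+22Ab^2\gamma_u .
$$
Thus $\delta_u\le Q\sqrt{\gamma_u}$ if $b^2\gamma_u\le1$. Otherwise the same bound follows from $\delta_u\le\rho$.

As in [6, 8], we deduce that $1/\delta_{u+1}-1/\delta_u\ge Q^{-2}$, and so $\delta_u\le Q^2/(u+1)$. As in [7], we now use the second half of the run. Let $t_0$ minimize $\gamma_u$ over $\lfloor t/2\rfloor\le u\le t$. By (2.2),
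$$
\delta_{t_0}\le2Q^2/t,\qquad\gamma_{t_0}\le4Q^2/t^2. \tag{A.3}
$$

*Step 2: the later scores satisfy (A.2).* Let $t_1$ maximize $\gamma_u$ over $t_0\le u\le t$, and define $E_u,S_u$ as in Lemma A.4. Then $E_u\le\min\{\rho,2Q^2/t\}$ and $S_u\le\sqrt{2tE_u}\le2Q$.

Fix $u\in[t_0,t_1]$ and let $\Delta=v^{t_1+1}-v^u$. By Lemma A.1, step $w$ changes $(\bar v_k)_k$ by at most $\sqrt{2\gamma_w}+\gamma_w$ in $\ell_1$. If $i$ is not updated during $[u,t_1]$, then $\Delta_i=0$. Otherwise $v_i^{t_1+1}=v_i^w+x_i^w$, where $w$ is its last update in this interval. Lemma A.2, applied to $v^w$ and $v^u$, then gives
$$
|\Delta_i-x_i^u|\le2\rho+\sqrt2S_u+E_u\le3Q .
$$
So Lemma A.3 applies with $A=3Q$.

Each $L_w$ was an available batch at time $u$, so $\sum_{i\in L_w}a_i\tilde\sigma_i^2\le2\gamma_u$. Lemma A.1 and Cauchy–Schwarz give
$$
\sum_ia_i\tilde\sigma_i\Delta_i=\sum_{w=u}^{t_1}\sum_{i\in L_w}a_i\tilde\sigma_ix_i^w\le\sum_{w=u}^{t_1}\big(2\sqrt{\gamma_u\gamma_w}+\kappa\gamma_w\big).
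$$
With $B=66Qb^2$ we obtain
$$
E_u\le2\sqrt{\gamma_u}\,S_u+\kappa E_u+B\gamma_u/\kappa\qquad(0<\kappa\le1).
$$
If $B\gamma_u\le E_u$, the choice $\kappa=\sqrt{B\gamma_u/E_u}$ proves (A.2). Otherwise (A.2) holds because $E_u\le\sqrt{B\gamma_uE_u}$.

*Step 3: conclusion.* Lemma A.4 and (A.3) give $\gamma_t^{3/2}\le\gamma_{t_1}^{3/2}\le32\sqrt BQ^3t^{-2}$. That is, $\gamma_t=O(b^3\rho^{7/3}t^{-4/3})$. The theorem follows from (2.3) and (A.1). ∎

## B Analysis of the cascade

Throughout, $N$ is large. The *stage* of a reachable state is the highest level selected so far, and is $0$ initially. We prove by induction that a reachable state of stage $j$ has the following properties.

- **(I1)** Every step so far at a leaf of level $<J$ has increased its potential. Every step at a hub has decreased its potential.
- **(I2)** For $k<j$, we have $v_{z_k}\le-X_{k+1}-N$.
- **(I3)** We have $h_j/N^2\le\theta\le2Kh_j$. Every site of level $<J$ has $g_i\ge-3K\zeta h_js_i$.
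- **(I4)** Every site satisfies $\sum_{c\ni i}|p_c-p_c^0|\le N^{10}h_js_i$.
- **(I5)** Every leaf $y$ of level $k$ has $v_y\le X_k+1/2$.

Call a state *regular* if it and all its predecessors have these properties. Since $h_j\le\zeta^2s_i$ for all $i$ and $j$, a regular state satisfies
$$
a_i,\ r_i=(1+o(\zeta))s_i^2,\qquad p_c=(1+o(\zeta))p_c^0\ \text{ for spokes and amplifier cells}. \tag{B.1}
$$
An admissible step at $i$ from a regular state therefore changes $v_i$ by at most
$$
2\theta/s_i=o(\zeta). \tag{B.2}
$$

For $k<J$, let $G_k$ be the total load of star $k$, $W_k$ the total weight of its drains, and $U_k$ the total weight of the links containing its hub. For $k\le J$, let $Y_k$ be the total weight of the links containing leaves of level $k$.

For a leaf of level $k$, the initial load plus the initial link weights telescopes to $\ell_kh_k$. Spokes cancel in $G_k$. Hence
$$
G_k=K\ell_kh_k-Y_k-(U_k^0-U_k)-(W_k-W_k^0). \tag{B.3}
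$$
Summing a geometric series gives
$$
U_k^0\le(1-\lambda)K\ell_kh_k,\qquad\lambda=\frac{1-q\alpha}{1-\beta\alpha}=\frac12+\frac1N+O(N^{-2}). \tag{B.4}
$$
The expansion uses $1-q\alpha=N^{-1}+\frac72N^{-2}+O(N^{-3})$ and $1-\beta\alpha=2N^{-1}+3N^{-2}+O(N^{-3})$.

**Lemma B.1.** *Suppose that a state of stage $j$ satisfies (I1) and (I2), and that $v_y\le X_k+1$ for every leaf $y$ of every level $k$.*

*(a) No link exceeds its initial weight. A link containing $z_k$ with $k<j$ has at most $e^{1-N}$ times its initial weight.*

*(b) Let $j<J$ and $\phi=-v_{z_j}$. Sites of level $>j$ other than leaves have load zero. Every leaf of level $k>j$ has load $\ell_k\beta^{k-j-1}\nu$, where*
$$
h_j/2\le\nu\le h_j\min\{q,\beta+\phi\}.
$$

*Proof.* Sites of level $>j$ have potential zero, and hubs have nonpositive potential. Together with (I2) and the bound on the leaves, this proves (a).

The cells containing a non-leaf site of level $>j$ have not changed. For the leaves, the definition of the links gives the stated form, with
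$$
\nu=h_0\beta^{j+1}+\sum_{k\le j}\big(h_{k+1}\beta^{j-k}-h_k\beta^{j+1-k}\big)(1-e^{v_{z_k}}).
$$
By (I2) and telescoping, the first term and the terms with $k<j$ add up to a number between $(1-e^{-N})\beta h_j$ and $\beta h_j$. The remaining term is $(q-\beta)h_j(1-e^{-\phi})$. ∎

The next lemma shows that a star cannot be overtaken until it has run for a long time.

**Lemma B.2.** *Suppose that a site of level $>j$ is eligible in a regular state of stage $j<J$. Then it is a leaf of level $j+1$, and $v_{z_j}\le-X_{j+1}-N$.*

*Proof.* Since $\theta\ge\nu>0$ and $\beta<1-\zeta$, Lemma B.1(b) proves the first claim and gives
$$
\nu\ge(1-\zeta)\theta. \tag{B.5}
$$
Write $\ell,h,z$ for $\ell_j,h_j,z_j$, and let $t$ be the current time. It suffices to prove
$$
W_j\ge N^{-3}K\ell h. \tag{B.6}
$$
Indeed, some leaf of star $j$ then has $\ell^2e^{v_y-X_j}\ge N^{-3}\ell h$. By (3.1), $v_y\ge X_j-4N+1$. Its spoke has $v_y+v_z\le1$ by (B.1), so $v_z\le-X_j+4N=-X_{j+1}-N$.

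Suppose that (B.6) fails. By (I1), $W_j$ is nondecreasing. Hence (B.3), (B.4) and Lemma B.1(a) show that, at every time $u\le t$ of stage $j$,
$$
G_j^u\ge K\ell h\big(\max\{\lambda,1-\phi_u\}-2N^{-3}\big). \tag{B.7}
$$

*Case 1: $\phi_t\le N^{-3}$.* Since $G_j\le(K+\sqrt K)\ell\theta$, we get $\theta_t\ge(1-4N^{-3})h$. On the other hand,
$$
\nu\le(\beta+N^{-3})h=(1-N^{-2}+O(N^{-3}))h .
$$
This contradicts (B.5).

*Case 2: $\phi_t>N^{-3}$.* For $1\le n\le N$ define
$$
\mu_n=\min\{\theta_u/h:\ u\le t,\ \phi_u\ge n\zeta\}.
$$
All times in this minimum are of stage $j$, and $t$ is one of them. We claim that, for $n<N$,
$$
(1+N^{-3})^2\mu_{n+1}\ge\lambda-3N^{-3}+\frac{K-1}{2K}\mu_n. \tag{B.8}
$$

Fix $u\le t$ with $\phi_u\ge(n+1)\zeta$. By (B.1), every leaf of star $j$ satisfies $v_y=\phi+o(\zeta)$ at all times. So each of these leaves has been selected before time $u$, and $\phi\ge n\zeta$ at its last selection.

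Let $u_1$ be the earliest of these $K$ last selections. Then $\theta\ge\mu_nh$ throughout $[u_1,u]$, and every leaf of the star is selected during $[u_1,u)$. Let $u_1<\dots<u_K$ be the times of their first selections in that interval, and $y^1,\dots,y^K$ the corresponding leaves. Put $u_{K+1}=u$ and $y^{K+1}=y^1$.

For $l\le K$, let $f_l$ be the load of $y^l$ at time $u_1$. Let $f_{K+1}$ be the load of $y^1$ just after step $u_1$, so that $|f_{K+1}|\le2K\zeta\ell h$. Let $O_l$ be the total amount by which selections of $z$ during $[u_1,u_l)$ lower its load.

A selection of a leaf of the star lowers its load by at least $(1-2\zeta)\ell\theta$. By (B.1), at least a fraction $1-\zeta$ of this amount is added to the load of $z$. Likewise, each leaf receives at least a fraction $(1-\zeta)/K$ of what $z$ loses. By (I1), a site of the star loses load only when it is selected. Looking at $z$ and at $y^l$ at time $u_l$, we obtain, for $1\le l\le K+1$,
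$$
\sqrt K\ell\,\theta_{u_l}\ge g_z^{u_1}+(1-3\zeta)\ell\sum_{l'<l}\theta_{u_{l'}}-O_l,\qquad\ell\,\theta_{u_l}\ge f_l+\frac{1-\zeta}KO_l .
$$
Eliminating $O_l$ and using $\theta\le2Kh$ gives
$$
(1+N^{-3})\theta_{u_l}\ge\frac{f_l}\ell+\frac{g_z^{u_1}}{K\ell}+\frac1K\sum_{l'<l}\theta_{u_{l'}}-O(K\zeta h). \tag{B.9}
$$

Let $\bar\theta$ be the mean of $\theta_{u_1},\dots,\theta_{u_K}$. Averaging (B.9) over $l\le K$ gives
$$
(1+N^{-3})\bar\theta\ge\frac{G_j^{u_1}}{K\ell}+\frac{K-1}{2K}\mu_nh-O(K\zeta h).
$$
The case $l=K+1$, with the lower bound on $g_z$ from (I3), gives
$$
(1+N^{-3})\theta_u\ge\bar\theta-O(K\zeta h).
$$
Since $K\zeta=N^{-14}$, these two inequalities and (B.7) prove (B.8).

The affine recursion in (B.8) has slope at most $1/2$ and fixed point $2\lambda-O(N^{-3})$. Starting from $\mu_1\ge0$, we get
$$
\theta_t/h\ge\mu_N\ge2\lambda-O(N^{-3})=1+2/N+O(N^{-2}).
$$
But $\nu/h\le q=1+1/N+O(N^{-2})$. This again contradicts (B.5). ∎

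**Proof of Proposition 3.1.** The initial state is regular, with $\theta=h_0$. Take a regular state and make an admissible step at a site other than $y_H$. Let $j$ be the new stage. We verify (I1)–(I5) for the new state.

*Step 1: (I1) and (I2).* By (I3) for the old state, an eligible site of level $<J$ has positive load. The step lowers that load, which proves (I1). Property (I2) follows from (I1) if the stage is unchanged, and from Lemma B.2 if it increases. By (I5) for the old state and (B.2), Lemma B.1 applies to the new state.

Lemmas B.1(a) and B.2 also show that, just before the first selection of $y_0$ and in all later states up to the present one,
$$
Y_J\le e^{1-N}\ell_Jh_J. \tag{B.10}
$$

*Step 2: lower bounds on the loads.* A site of level $<J$ has nonnegative load initially, and load at least $-2K\zeta h_js_i$ just after each of its selections. By (I1), steps at other sites of level $<J$ do not lower this load.

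The only other steps that affect it are steps at $y_0$, when the site is a hub. They act through a single link. By (B.10), their net effect since the last selection of the hub is at least $-e^{1-N}\ell_Jh_J$. This proves the second part of (I3).

*Step 3: stars of level $k\le j$.* By (B.3) and Lemma B.1(a), $G_k+W_k-W_k^0\le K\ell_kh_k$. By Step 2, the negative loads in the star add up to at least $-6K^2\zeta\ell_kh_j$. Since $W_k\ge W_k^0$, each load in the star, and also $W_k-W_k^0$, is at most $2K\ell_kh_j$ in absolute value.

This gives the upper bound in (I3) for these sites. It also shows that each drain weighs at most $\ell_k^2$, which gives (I5).

At a leaf, the load, the drain and the links have changed by $O(K\ell_kh_j)$ in total, and hence so has the spoke. At the hub, the total change is $O(K^2\ell_kh_j)=O(N^9h_js_{z_k})$. This gives (I4).

*Step 4: higher levels, when $j<J$.* Lemma B.1(b) gives $\theta\ge h_j/2$, and $|g_i|\le qh_js_i$ at levels $>j$. Potentials at these levels are zero. The only cells there that have changed are links, and they have decreased by at most $qh_js_y$ in total at each leaf $y$. This completes (I3)–(I5) when $j<J$.

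*Step 5: the amplifier, when $j=J$.* In this step, sums run over amplifier cells and sites. Define
$$
\Psi(v)=\sum_cp_c^0(e^{v_c}-1-v_c)-\ell_Jh_Jv_{y_0}.
$$
Then $-\partial_i\Psi=g_i$ for $i\ne y_0$, and $-\partial_{y_0}\Psi=g_{y_0}+Y_J$.

By (B.10), each step at an amplifier site takes $|\partial_i\Psi|$ from at least $(1-2\zeta)\theta s_i$ to at most $2\zeta\theta s_i$. By (B.1) and (B.2), we have $\partial_i^2\Psi\in[s_i^2/2,2s_i^2]$ along the step. So the step lowers $\Psi$ by at least $(1-2\zeta)^2\theta^2/4-4\zeta^2\theta^2>0$. Other steps leave $\Psi$ unchanged. Hence $\Psi\le0$ in the new state.

Put $\xi=(\sum_cp_c^0v_c^2)^{1/2}$. We have $v_{y_H}=0$ and
$$
v_{y_{n-1}}=2v_{y_n}+v_{T_n}-v_{P_n}-v_{P_n'}.
$$
By Cauchy–Schwarz,
$$
\max_n|v_{y_n}|\le\sum_{n=1}^H2^{n-1}\big(|v_{T_n}|+|v_{P_n}|+|v_{P_n'}|\big)\le2\sqrt H\,\xi/\ell_J .
$$
By (B.1) and (B.2), $|v_c|\le1$, so $e^{v_c}-1-v_c\ge v_c^2/4$. Therefore $0\ge\Psi\ge\xi^2/4-2\sqrt Hh_J\xi$, that is, $\xi\le8\sqrt Hh_J$.

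It follows that all amplifier potentials are $O(N\zeta^2)$, and that
$$
|p_c-p_c^0|\le2\sqrt{p_c^0}\,\xi=O(\sqrt Nh_Js_i)\qquad(i\in c).
$$
Each site lies in at most three amplifier cells, and the links at $y_0$ have changed by at most $\ell_Jh_J$ in total. This proves (I4), (I5) and the upper bound in (I3).

For the lower bound on $\theta$, let $\omega_{y_n}=2^{-n}$ and $\omega_{w_n}=\omega_{w_n'}=-2^{-n}$. These numbers sum to zero over each amplifier cell, so $-\sum_i\omega_i\partial_i\Psi=\ell_Jh_J$ identically. With (B.10),
$$
\tfrac12\ell_Jh_J\le\sum_i\omega_ig_i\le\theta\sum_i|\omega_i|s_i=O(N\ell_J\theta).
$$
Hence $\theta\ge h_J/N^2$. The induction is complete, and every reachable state is regular.

*Step 6: conclusion.* We have $\sum_is_i=O(N^7\zeta^2)$ and $|g_i^0|\le h_0s_i$. So (I3) and (I4) give
$$
\sum_c|p_c-p_c^0|+\sum_i|g_i^0|=O(N^{19}\zeta^2\theta)=o(\zeta\theta).
$$
Leaf potentials are bounded by (I1) and (I5), hub potentials then by (B.1), and amplifier potentials by Step 5. This gives $\|v\|_\infty\le X_0+1\le N^4$. The rest of (i) follows from (I3) and (B.1).

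The first claim of (ii) follows from Lemma B.2. If a site of level $J$ is eligible, the stage is $J$ or $J-1$. Then $\theta\ge h_J/N^2$, by (I3) or Lemma B.1(b) respectively.

Finally, no site of positive level is eligible until $v_{z_0}\le-N$. By (B.2) and (3.1), a step made at stage $0$ changes $v_{z_0}$ by at most $4\sqrt Kh_0/\ell_0\le e^{-3N}$. So this takes at least $e^{3N}$ steps. ∎

## C From the cascade to RMOT

Let $V$ be the set of sites, so that $|V|\le2N^8$. The initial cell weights have sum $o(1)$, and each exceeds $e^{-N^{13}}$.

In settings (ii) and (iii) we build a probability tensor $\hat\pi$. Its entries are the cell weights, one or two large entries, and *filler* entries equal to $e^{-N^{13}}$. All targets will be at least $e^{-5N}$. For any $\eta>0$ we set
$$
\pi^0=e^{-N^{10}}\hat\pi,\qquad\mathsf C=\eta\log\frac{\bigotimes_k\mathsf a_k}{\pi^0}.
$$
Since $m\le2N^8$, we have $0\le\mathsf C/\eta\le N^{14}$. The tensor $\pi^0$ is exactly the initial iterate of (2.1), and $b_\tau\le|V|+5$ in each setting.

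While all site potentials are at most $2N^4$ in absolute value, the filler entries of the rescaled $\hat\pi$ have total mass at most $e^{-N^{12}}$. By Proposition 3.1(i), this is $o(\zeta\theta s_i)$ for every reachable state and every site.

We write $\hat a_i$ and $\hat r_i$ for the target and mass of a component in the RMOT instance. The symbols $a_i$ and $r_i$ keep their meaning from Sec. 3. By Taylor's formula, $\mathsf{KL}(a,r)=(a-r)^2/(2\chi)$ for some $\chi$ between $a$ and $r$. Hence, in a reachable state in which $\hat a_i-a_i$ and $\hat r_i-r_i$ are $o(\zeta\theta s_i)$,
$$
\sqrt{2\,\mathsf{KL}(\hat a_i,\hat r_i)}=|g_i|/s_i+o(\zeta\theta). \tag{C.1}
$$

**Proof of Theorem 4.2.** We treat the settings in reverse order.

*Setting (iii).* Take one binary marginal for each site $i$, with target $(1-a_i,a_i)$. Tensor entries are indexed by subsets $S\subset V$. Give each cell its initial weight, make the other nonempty subsets filler entries, and give the remaining mass to $\varnothing$.

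Multiplying a probability tensor by a constant changes the total score of every marginal by the same amount, and does not affect a full-batch update. So we may start the run from $\hat\pi$. The iterates then have the form
$$
\pi_S=Z^{-1}\hat\pi_S\exp\Big(\sum_{i\in S}v_i\Big),
$$
where $Z$ normalizes the mass to one. Updating marginal $i$ changes only $v_i$ and $Z$.

Suppose that the current state is reachable. Proposition 3.1(i) gives $Z=1+o(\zeta\theta)$, so (C.1) applies. The complementary component of marginal $i$ changes its score by a factor $1+O(s_i^2)=1+o(\zeta)$. Hence the greedy rule selects an eligible site $i$.

The update adds $\log\frac{a_i(1-\hat r_i)}{\hat r_i(1-a_i)}=O(\theta/s_i)$ to $v_i$, and so changes $Z$ by $O(\theta s_i)=o(\zeta\theta)$. Afterwards $r_i$ equals $Za_i$ up to filler mass. Thus $|g_i|=o(\zeta\theta s_i)$, and the step is admissible.

By induction, the states are reachable until $y_H$ is selected. During this time $\gamma_t\ge\theta^2/3\ge h_0^2/(3N^4)$. Since $\sum_t\gamma_t\le\rho$, the site $y_H$ is eventually selected. At the first such iteration $t$, Proposition 3.1(ii) gives $t\ge e^{3N}$ and $\theta\ge h_J/N^2=N^{-82}e^{-2N-4}$. For large $N$,
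$$
D_t\ge\theta^2/3\ge N^{-165}e^{-4N},\qquad d_t\ge\tfrac12\theta s_{y_H}\ge\tfrac18\theta\ell_0\ge N^{-123}e^{-2N}. \tag{C.2}
$$

*Setting (ii).* Index the three marginals as follows.

- $V_1$ consists of the leaves, the sites $y_1,\dots,y_H$, and two extra indices $0,0'$.
- $V_2$ consists of the hubs, the sites $w_n$, and one extra index $0$.
- $V_3$ consists of the sites $w_n'$ and two extra indices $0,0'$.

A cell has at most one site in each of these sets. Filling its missing coordinates with $0$ turns it into an entry of $\hat\pi$, to which we give the weight of the cell. Set $\hat\pi_{0',0,0'}=1/2$. All other entries except $(0,0,0)$ are filler, and $(0,0,0)$ receives the remaining mass.

The targets are the marginals of $\hat\pi$, with one change. We add $g_y^0$ to the target of each leaf $y$, and subtract the total from the target of $0\in V_1$. For each site, $\hat a_i$ then differs from $a_i$ only by filler mass.

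We claim that the first $|V_2|$ iterations select each index of $V_2$ once. Each such selection removes the factor $e^{-N^{10}}$ from one slice, so these iterations turn $\pi^0$ into $\hat\pi$.

To prove the claim, note that every $i\in V_1\sqcup V_3$ has a *partner* $i'\in V_2$ with two properties: $\hat a_i\le0.8\,\hat a_{i'}$, and some entry of $\hat\pi$ common to both slices is at least $\hat a_i/2$. The partners are:

- its hub, for a leaf of a star;
- $w_n$, for $y_{n-1}$ and $w_n'$, through the cell $T_n$;
- $w_H$, for $y_H$, through the cell $P_H$;
- $0\in V_2$, for the extra indices.

Suppose that so far only indices of $V_2$ have been selected, but not all of them. Let $\bar a$ be the largest target among the unselected ones. The corresponding index has score at least $(N^{10}-1)\bar a$, and the selected ones have score zero. Consider $i\in V_1\sqcup V_3$.

If $\hat a_i\le0.8\,\bar a$, its score is at most $0.8(N^{10}+1)\bar a$, because $\frac12e^{-N^{10}}\le\hat r_i/\hat a_i\le2$.

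Otherwise its partner has been selected. So $\hat r_i\ge\hat a_i/2$, and its score is at most $(\hat a_i-\hat r_i)^2/\hat a_i$. Its target differs from its mass under $\hat\pi$ by $O(h_0\sqrt{\hat a_i})$. That mass differs from $\hat r_i$ by at most $\min\{2\hat a_i,|V_2|\bar a\}$. The score is therefore $O(h_0^2+|V_2|\bar a)=O(N^2\bar a)$.

In both cases $i$ is not selected, which proves the claim.

From $\hat\pi$ onward, measure the potentials relative to $\hat\pi$. Suppose that the current state is reachable and that no extra index has been selected since. By Proposition 3.1(i), each extra index has error $o(\theta)$. Its target is at least $1/3$, so its score is $o(\theta^2)$. By (C.1), the greedy rule therefore selects an eligible site. After the update its load is bounded by filler mass, so the step is admissible. We conclude as in setting (iii), and obtain (C.2).

*Setting (i).* Sum the tensor $\pi^0$ of setting (ii) over its third index, and keep the first two targets. The resulting matrix is at most $\mathsf a_1\otimes\mathsf a_2$ entrywise, and it defines a cost with $0\le\mathsf C/\eta\le N^{14}$. This summation commutes with updates in the first two marginals and preserves their scores.

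In setting (ii), the claim above and Proposition 3.1(ii) show that no index of $V_3$ has maximal score, up to and including the first selection of $y_0$. Until then, every run of the two-marginal instance is the image of a run of the three-marginal one. In any such run $y_0$ is selected, since $y_H$ is. At the first selection of $y_0$, Proposition 3.1(ii) and (C.1) give $t\ge e^{3N}$ and $D_t\ge\theta^2/3\ge N^{-165}e^{-4N}$. ∎
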